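# Finite Risk-constrained Markov Decision Processes in the Catastrophe Limit

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider finite Markov decision processes over a fixed horizon of at least two stages, with a Conditional Value-at-Risk (CVaR) constraint on the total cost. The observed costs carry additive i.i.d. zero-mean noise with a strictly positive density. We let the tail probability go to zero, measuring the budget from the CVaR of the noise. We show that the optimal value has a limit for all such processes if and only if the noise belongs to one of three classes. For subexponential noise the limit is a finite linear program. For convolution-equivalent noise it has an exponential-moment constraint. For the third class, which includes Gaussian noise, it constrains only the first decision.

**Index Terms—** Constrained Markov decision processes; Risk measures; Subexponential distributions.

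## I. INTRODUCTION

Two kinds of constraints on a Markov decision process are well understood. A bound on the expected total cost leads to a linear program over occupation measures [2]. A bound on the worst-case total cost leads to a combinatorial problem that contains the knapsack problem (cf. [9]). CVaR, the mean of the cost over its upper tail of probability $\alpha$, is usually seen as lying between the two, with the worst case recovered as $\alpha\downarrow0$ [8].

Borkar and Jain [1] introduced the problem of maximizing expected reward under a CVaR constraint. Their motivating example is a re-insurer guarding against rare catastrophes, so $\alpha$ is meant to be small. In their model, every stage cost is perturbed by noise with a strictly positive density, and hence there is no worst case. We ask what their problem becomes as $\alpha\downarrow 0$.

The CVaR of the noise diverges, and the control can change it only by a bounded amount. The budgets of interest are therefore the CVaR of the noise plus a constant $d$. For finite state and control spaces and a fixed number $n\ge2$ of stages, we find three types of limit.

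1. For *subexponential* noise, such as Student noise, a catastrophe is one large shock at a uniformly distributed time. The constraint becomes an ordinary expectation constraint, in which avoidable cost at time $t$ has weight $1-t/n$. The limit is the same linear program for every noise law in this class.
2. For *convolution-equivalent* noise, the constraint becomes a bound on a sum of exponential moments.
3. For a class of light tails that includes Gaussian and Laplace noise, a catastrophe already shows in the first observation. Only the first decision remains constrained.

Our main result, Theorem 3, is that this list is complete. For every other admissible noise law, there is a two-stage model whose value has no limit.

The limits can be far apart. Suppose that in each of $100$ periods one may earn a unit of reward at a unit of cost, and $d=0.55$. A worst-case constraint on the noiseless cost permits reward $0$, and an expectation constraint permits $0.55$. The limiting value of the problem in [1] is $10$ under Student noise and $99$ under Gaussian noise.

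**Literature overview of CVaR control and tail asymptotics**

For fixed $\alpha$, CVaR problems are treated by combining the formula of Rockafellar and Uryasev [3] with a state augmented by the accumulated cost. This yields dynamic programs [4], infinite-dimensional occupation measure formulations [5] and learning methods [6], [7]. The closest work in aim is that of Blanchet, Jorritsma and Zwart [10]. They obtain scaling laws for chance-constrained and CVaR-constrained linear programs at vanishing risk level, under light-tail and heavy-tail hypotheses. Their problems have a single stage.

When a bounded cost is *independent* of the noise, Breiman's lemma [11] explains why an exponential tail turns tail risk into an exponential moment. Mu, Pomatto, Strack and Tamuz [12] show that a thick-tailed independent background risk forces nearly risk-neutral choices. In our setting the controller reacts to the noise, and the three types arise from this reaction. To our knowledge, neither these limits nor a necessary and sufficient condition for a limit has been given before.

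The first two noise classes are classical [13], [14], and Lemmas 2 and 3 use the standard splitting arguments of that literature [13], [15]. The last step of our converse rests on two theorems of Foss and Korshunov [16].

Section II sets up the problem and Section III collects preliminary estimates. Sections IV and V derive the limits, and Section VI proves that there are no others. Section VII discusses what remains open.

## II. PROBLEM FORMULATION

A *model* consists of finite state and control spaces $\mathcal X,\mathcal U$, a reward $r(x,u)$, a cost $c(x,u)$, transition probabilities $p(x'|x,u)$, an initial state $x_0$, and a number $n\geq2$ of stages ($n=T+1$ in [1]). The noise variables $\xi,\xi_1,\xi_2,\dots$ are i.i.d., with zero mean and strictly positive density $\phi$. The observed cumulative cost is
$$Y_0=0,\qquad Y_{t+1}=Y_t+c(X_t,u_t)+\xi_{t+1},\qquad 0\le t<n.$$

A policy $\pi$ chooses $u_t$ as a measurable function of $X_0,Y_0,u_0,\dots,X_t,Y_t$ and a random seed. In particular, it knows $\xi_1,\dots,\xi_t$. The seed, the noise and the randomness driving the transitions are mutually independent.

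Sums over $t$ run from $0$ to $n-1$. Put
$$R=\sum_t r(X_t,u_t),\qquad S=\sum_t c(X_t,u_t),\qquad N_k=\xi_1+\dots+\xi_k.$$
Then $Y_n=S+N_n$, $|S|\le K:=n\max|c|$ and $|R|\le K_r:=n\max|r|$. Let
$$H_k(z)=P(N_k>z),\qquad G_k(z)=\mathbb E(N_k-z)^+=\int_z^\infty H_k(s)\,ds.$$
Define $q=q_\alpha$ by $H_n(q)=\alpha$. As $\alpha\downarrow0$, $q$ increases continuously to infinity.

Since $Y_n$ has a strictly positive density, its Value-at-Risk $\beta_\alpha$ is the unique solution of $P(Y_n>\beta)=\alpha$. By [3], its CVaR satisfies
$$\Xi_\alpha(Y_n):=\mathbb E[Y_n\,|\,Y_n>\beta_\alpha]=\min_\beta\{\beta+\mathbb E(Y_n-\beta)^+/\alpha\},\tag{1}$$
with the minimum attained at $\beta_\alpha$. Let $D_\alpha(\pi)=\Xi_\alpha(Y_n)-\Xi_\alpha(N_n)$, which lies in $[-K,K]$. The problem $\mathrm{rMDP}_\alpha$ of [1], with budget $C_\alpha=\Xi_\alpha(N_n)+d$, has value
$$v_\alpha(d)=\sup\{\mathbb E^\pi R:\ D_\alpha(\pi)\le d\},\qquad \sup\emptyset=-\infty.$$
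We say that the model *has a limit* if $v_\alpha(d)$ converges in $[-\infty,\infty)$ as $\alpha\downarrow0$, for all $d$ in a dense subset of $\mathbb R$.

Limits in $z$ are always taken as $z\to\infty$. A positive function $f$ has *rate* $\theta\in[0,\infty]$ if $f(z+y)/f(z)\to e^{-\theta y}$ for every $y>0$.

**Definition 1:** The noise is of

- *type I* (subexponential) if $H_1$ has rate $\theta=0$ and $H_2\sim2H_1$;
- *type II* (convolution-equivalent) if $H_1$ has rate $\theta\in(0,\infty)$, $M:=\mathbb Ee^{\theta\xi}<\infty$, and $H_2\sim2MH_1$;
- *type III* if $H_2$ has rate $\theta\in(0,\infty]$ and $H_1=o(H_2)$.

Pareto and lognormal upper tails are of type I. Tails $H_1(z)\sim Cz^{-\gamma}e^{-\theta z}$ with $\gamma>1$ and $\theta>0$ are of type II. Laplace and logistic noise are of type III with $\theta<\infty$, and Gaussian noise is of type III with $\theta=\infty$.

For a random variable $Z$ with finitely many values, let
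$$\rho_0(Z)=\mathbb EZ,\qquad\rho_\theta(Z)=\theta^{-1}\log\mathbb Ee^{\theta Z},\qquad\rho_\infty(Z)=\operatorname{ess\,sup}Z.$$
The corresponding cost-to-go, which is risk-neutral, risk-sensitive [17] or worst-case, is given by $J_n=0$ and
$$J_t(x,u)=c(x,u)+\rho_\theta(J_{t+1}(X')),\qquad J_t(x)=\min_uJ_t(x,u),\tag{2}$$
where $X'\sim p(\cdot|x,u)$.

## III. PRELIMINARIES

The first lemma holds for every noise law.

**Lemma 1:** For every policy,
$$D_\alpha(\pi)=\min_b\Big\{b+\frac{\mathbb E(Y_n-q-b)^+-G_n(q)}{\alpha}\Big\},\tag{3}$$
and the minimum is attained in $[-K,K]$. Moreover,
$$0\le D_\alpha(\pi)-\mathbb E[S\,|\,N_n>q]\le\eta_\alpha:=K\,\frac{H_n(q-K)-H_n(q+K)}{\alpha}.\tag{4}$$

**Proof:** We have $\Xi_\alpha(N_n)=q+G_n(q)/\alpha$ and $|\beta_\alpha-q|\le K$, so (3) follows from (1). For the lower bound in (4), insert
$$(Y_n-q-b)^+\ge(Y_n-q-b)I(N_n>q)$$
in (3). For the upper bound, take $b=0$ and use
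$$(Y_n-q)^+\le(N_n-q)^++S\,I(N_n>q)+K\,I(|N_n-q|\le K).\qquad\blacksquare$$

We record some facts about a positive nonincreasing function $f$ with rate $\theta$. If $\theta<\infty$, monotonicity makes the convergence of $f(z+y)/f(z)$ uniform for $y$ in bounded subsets of $\mathbb R$. If $\theta>0$, iterating a bound on $f(z+1)/f(z)$ gives $C,\theta'>0$ such that
$$f(z+y)\le Ce^{-\theta'y}f(z)\qquad\text{for all }y\ge0\text{ and all large }z.\tag{5}$$
Hence, if $H_k$ has rate $\theta\in(0,\infty]$, dominated convergence gives
$$G_k(z)/H_k(z)\to1/\theta.\tag{6}$$
For $0<\theta<\infty$, it follows that $G_k$ has rate $\theta$ as well.

**Lemma 2:** Let the noise be of type III, and let $k\ge2$.

(a) $H_k$ has rate $\theta$. For every real $B$, $H_{k-1}(z-B)=o(H_k(z))$ and $G_{k-1}(z-B)=o(G_k(z))$.

(b) If $f$ is continuous with at most linear growth and $f/G_k\to\gamma\in\mathbb R$, then $\mathbb Ef(z-\xi)/G_{k+1}(z)\to\gamma$.

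**Proof:** For any noise law, independence gives
$$H_k(z)\ge H_1(B)\,H_{k-1}(z-B).\tag{7}$$
We claim that $H_1(z-B)=o(H_2(z))$. For $\theta<\infty$ this follows from Definition 1. For $\theta=\infty$, use $H_1(z-B)\le H_2(z+1)/H_1(B+1)$. Since (7) also gives $H_2=O(H_k)$,
$$H_1(z-B)=o(H_k(z))\qquad\text{for all }k\ge2.\tag{8}$$

Let $f$ be bounded with $f/H_k\to\gamma$. Given $\epsilon>0$, choose $B$ such that $|f-\gamma H_k|\le\epsilon H_k$ on $[B,\infty)$. Then
$$|\mathbb Ef(z-\xi)-\gamma H_{k+1}(z)|\le\epsilon H_{k+1}(z)+CH_1(z-B).$$
By (8), $\mathbb Ef(z-\xi)/H_{k+1}(z)\to\gamma$. Taking $f=H_k(\cdot+y)$ and $f=H_{k-1}(\cdot-B)$ proves the statements about $H_k$ by induction. The statement about $G_k$ follows by integration.

For (b), choose $B$ such that $|f-\gamma G_k|\le\epsilon G_k$ on $[B,\infty)$. For $s<B$ we have $|f(s)-\gamma G_k(s)|\le C(B+1-s)$ for some $C$. Thus
$$|\mathbb Ef(z-\xi)-\gamma G_{k+1}(z)|\le\epsilon G_{k+1}(z)+CG_1(z-B-1).$$
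The last term is $o(G_{k+1}(z))$, by integrating (8). ∎

**Lemma 3:** Let the noise be of type II. If $f$ is continuous with at most linear growth and $f/G_1\to\gamma\in\mathbb R$, then
$$\frac{\mathbb Ef(z-\xi)}{G_1(z)}\to M\gamma+\theta^2\int_{\mathbb R}e^{\theta s}f(s)\,ds,$$
and the integral converges absolutely.

**Proof:** By (6), $f/H_1\to\gamma/\theta$, so $|f|\le CH_1$ on $[0,\infty)$. The integral converges because $\theta\int_{\mathbb R} e^{\theta s}H_1(s)\,ds=M$.

Fix $B>0$, and for $z>2B$ split the expectation at $\xi=B$ and $\xi=z-B$. Dominated convergence gives
$$\mathbb E[f(z-\xi);\,\xi\le B]/H_1(z)\to(\gamma/\theta)\,\mathbb E[e^{\theta\xi};\,\xi\le B].$$
The measure $P(z-\xi\in ds)/H_1(z)$ has distribution function $H_1(z-s)/H_1(z)$, which tends to $e^{\theta s}$. By (5), its left tail is exponentially bounded, uniformly for large $z$. Therefore
$$\mathbb E[f(z-\xi);\,\xi>z-B]/H_1(z)\to\theta\int_{-\infty}^Be^{\theta s}f(s)\,ds.$$

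For the special choice $f=H_1$, each of these two limits tends to $M$ as $B\to\infty$. Since $H_2/H_1\to2M$, it follows that
$$\lim_{B\to\infty}\lim_{z\to\infty}\mathbb E[H_1(z-\xi);\,B<\xi\le z-B]/H_1(z)=0.$$
As $|f|\le CH_1$ on $[0,\infty)$, the middle part is negligible for general $f$ too. Let $B\to\infty$ and use (6). ∎

## IV. A LINEAR PROGRAM FOR SUBEXPONENTIAL NOISE

In this section we use (2) with $\theta=0$. The avoidable expected cost of a control is
$$A_t(x,u)=J_t(x,u)-J_t(x)\in[0,2K].$$
Let $v(d)$ be the value of the linear program
$$\max_{\mu\ge0}\ \sum_{t,x,u}\mu_t(x,u)\,r(x,u)\quad\text{s.t.}\quad J_0(x_0)+\sum_{t,x,u}\Big(1-\frac tn\Big)\mu_t(x,u)A_t(x,u)\le d,\tag{9}$$
where $\mu$ also obeys the flow equations
$$\sum_u\mu_0(x,u)=I(x=x_0),\qquad\sum_u\mu_{t+1}(x',u)=\sum_{x,u}\mu_t(x,u)p(x'|x,u).$$
The function $v$ equals $-\infty$ below $J_0(x_0)$. On $[J_0(x_0),\infty)$ it is concave and piecewise linear. Define
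$$L_t=H_{n-t}(q-N_t)/\alpha,\qquad\epsilon_\alpha=2K\sum_t\mathbb E(1-t/n-L_t)^+.$$

**Theorem 1:** (a) For every noise law and all $\alpha$ and $d$,
$$v(d-\eta_\alpha)-2nK_rH_1(q/n)\le v_\alpha(d)\le v(d+\epsilon_\alpha).$$

(b) If the noise is of type I, then $v_\alpha(d)\to v(d)$ for every $d\ne J_0(x_0)$.

(c) If $z\phi(z)=O(H_1(z))$, as for Student noise, then $v_\alpha(d)=v(d)+O(1/q_\alpha)$ for every $d>J_0(x_0)$.

**Proof:** (a) Telescoping (2) gives
$$S=J_0(x_0)+\sum_tA_t(X_t,u_t)+\sum_t\Big(J_{t+1}(X_{t+1})-\sum_{x'}p(x'|X_t,u_t)J_{t+1}(x')\Big).$$
The last sum has mean zero given the entire noise sequence. Also, $N_n-N_t$ is independent of $(X_t,u_t,N_t)$. Hence
$$\mathbb E[S\,|\,N_n>q]-J_0(x_0)=\sum_t\mathbb E[A_t(X_t,u_t)\,|\,N_n>q]=\sum_t\mathbb E[A_t(X_t,u_t)L_t].\tag{10}$$
By (4),
$$D_\alpha(\pi)\ge J_0(x_0)+\sum_t(1-t/n)\,\mathbb EA_t(X_t,u_t)-\epsilon_\alpha.$$
The laws of $(X_t,u_t)$ obey the flow equations, so the upper bound follows.

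For the lower bound, let $\mu$ be feasible in (9) with budget $d-\eta_\alpha$. Consider the Markov policy that draws $u_t$ in proportion to $\mu_t(X_t,\cdot)$. Its trajectory has marginals $\mu_t$ and is independent of the noise. Follow this policy until the first $t$ with $\xi_t>q/n$, which we call the alarm. From that time on, choose controls with $A_t(X_t,u_t)=0$. Then
$$\mathbb E[A_t(X_t,u_t)\,|\,N_n>q]=P(\text{no alarm by }t\,|\,N_n>q)\sum_{x,u}\mu_t(x,u)A_t(x,u).$$

On $\{N_n>q\}$, the largest noise variable exceeds $q/n$. By exchangeability, its index is conditionally uniform on $\{1,\dots,n\}$. The probability above is therefore at most $1-t/n$, and (4) and (10) give $D_\alpha\le d$. The unconditional probability of an alarm is at most $nH_1(q/n)$, which bounds the loss of reward as stated.

(b) For subexponential laws, $H_k\sim kH_1$ for every $k$ [13, Ch. 3]. Since $H_1$ has rate $0$, we get $\eta_\alpha\to0$ and $L_t\to1-t/n$ pointwise. By bounded convergence, $\epsilon_\alpha\to0$. Now apply (a).

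(c) The hypothesis gives a constant $C$ such that
$$|\log H_1(z')-\log H_1(z)|\le C|\log(z'/z)|\qquad\text{for large }z,z'.$$
Singling out the largest summand, as in [18], we have for $k\ge2$
$$H_k(z)=k\,\mathbb E\,H_1\big(\max\{z-N_{k-1},\xi_1,\dots,\xi_{k-1}\}\big).$$
The maximum is at least $z/k$, so the integrand is at most $k^CH_1(z)$.

Let $\sigma=|\xi_1|+\dots+|\xi_{k-1}|$. On $\{\sigma\le z/2\}$, the maximum equals $z-N_{k-1}$ and the integrand is $H_1(z)(1+O(\sigma/z))$. The complement has probability $O(1/z)$. Thus $H_k(z)=kH_1(z)(1+O(1/z))$.

It follows that $\eta_\alpha=O(1/q)$, and that $L_t=1-t/n+O((1+|N_t|)/q)$ on $\{|N_t|\le q/2\}$. By Markov's inequality, $\epsilon_\alpha$ and $H_1(q/n)$ are also $O(1/q)$. Apply (a) and the Lipschitz continuity of $v$. ∎

**Remarks.** (1) Identity (10) is modelled on Lemma 1 of [1], where running costs are weighted by a conditional tail probability. Here the weight comes from the noise alone, so it does not depend on the policy.

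(2) The program (9) has $n|\mathcal X||\mathcal U|$ variables. It needs neither an augmented state nor a search over the Value-at-Risk. Besides the time and the state, the resulting policy remembers one bit.

## V. THE LIMITS FOR LIGHT-TAILED NOISE

We now use (2) with the rate $\theta$ of the noise. We also need the augmented-state recursion of [4]. Let $W_n(x,z)=(-z)^+$ and
$$W_t(x,u,z)=\sum_{x'}p(x'|x,u)\,\mathbb E\,W_{t+1}(x',z-c(x,u)-\xi),\qquad W_t(x,z)=\min_uW_t(x,u,z).$$
By induction, these functions are Lipschitz in $z$ and lie between $G_{n-t}(z+K)$ and $G_{n-t}(z-K)$.

Put $\Delta_t(x,u,z)=W_t(x,u,z)-W_t(x,z)\ge0$. Telescoping $\mathbb E\,W_t(X_t,z-Y_t)$ gives, for every policy,
$$\mathbb E(Y_n-z)^+=W_0(x_0,z)+\sum_t\mathbb E\,\Delta_t(X_t,u_t,z-Y_t).\tag{11}$$

**Theorem 2:** For noise of type II, let
$$w_t(x)=\frac{\theta^2}{nM^{n-1}}\int_{\mathbb R}e^{\theta s}W_t(x,s)\,ds,$$
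$$v(d)=\sup\Big\{\mathbb E^\pi R:\ \sum_t\mathbb E^\pi\big[e^{\theta(Y_t+c(X_t,u_t))}w_{t+1}(X_{t+1})\big]\le e^{\theta d}\Big\}.\tag{12}$$
For noise of type III, let $R^*(u)$ be the largest *unconstrained* expected reward with first control $u$, and let
$$v(d)=\sup\{\mathbb ER^*(u_0):\ \rho_\theta(J_0(x_0,u_0))\le d\},\tag{13}$$
where the supremum is over laws of $u_0$.

In both cases $v_\alpha(d)\to v(d)$, except for at most one value of $d$ if $\theta<\infty$, and at most $|\mathcal U|$ values if $\theta=\infty$.

**Proof:** Steps 1 and 2 treat $\theta<\infty$, and Step 3 treats $\theta=\infty$.

*Step 1: tail constants.* We show that
$$\kappa_t(x,u):=\lim_z W_t(x,u,z)/G_n(z)$$
exists and is finite. Write $\kappa_t(x)=\min_u\kappa_t(x,u)$.

For type II, note that $\theta^2\int e^{\theta s}G_k(s)\,ds=M^k$. Lemma 3 and induction then give $G_k/G_1\to kM^{k-1}$. Applying Lemma 3 to $W_{t+1}(x',\cdot)$, backwards from $t=n-1$, shows that the $w_t$ are finite and the limits exist. They satisfy $\kappa_n=0$ and
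$$\kappa_t(x,u)=e^{\theta c(x,u)}\sum_{x'}p(x'|x,u)\big(M\kappa_{t+1}(x')+w_{t+1}(x')\big).\tag{14}$$

For type III, Lemma 2(a) and the bound $W_t\le G_{n-t}(z-K)$ give $\kappa_t=0$ for $t\ge1$. Next, $W_{n-1}(x,z)=G_1(z-J_{n-1}(x))$, so
$$W_{n-2}(x,u,z)=\sum_{x'}p(x'|x,u)\,G_2\big(z-c(x,u)-J_{n-1}(x')\big).$$
Hence $W_t(x,u,z)/G_{n-t}(z)\to e^{\theta J_t(x,u)}$ for $t=n-2$. Lemma 2(b) carries this to all smaller $t$. In particular, $\kappa_0(x,u)=e^{\theta J_0(x,u)}$.

Define
$$\Lambda(\pi)=\kappa_0(x_0)+\sum_t\mathbb E^\pi\big[e^{\theta Y_t}\big(\kappa_t(X_t,u_t)-\kappa_t(X_t)\big)\big].$$
For type II, (14) makes this telescope to the sum in (12). For type III, it equals $\mathbb Ee^{\theta J_0(x_0,u_0)}$. So in both cases
$$v(d)=\sup\{\mathbb E^\pi R:\Lambda(\pi)\le e^{\theta d}\}.$$

The minimum of $\Lambda$ is $\kappa_0(x_0)\ge e^{-\theta K}$. Put $d_0=\theta^{-1}\log\kappa_0(x_0)$, so that $v=-\infty$ below $d_0$. Policies can be mixed through the seed, so $v$ is a concave function of $e^{\theta d}$ for $d\ge d_0$. It is therefore continuous on $(d_0,\infty)$.

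*Step 2: convergence.* Fix $B>0$ and let $E_t=\{|\xi_s|\le B\text{ for }1\le s\le t\}$. Define $\Lambda_B$ like $\Lambda$, with the $t$-th expectation restricted to $E_t$.

On $E_t$ we have $|Y_t|\le K+nB$. Moreover, $G_n$ has rate $\theta$ and $G_n(q)\sim\alpha/\theta$. By Step 1, uniformly in $\pi$ and in $b$ from a bounded set,
$$W_0(x_0,q+b)+\sum_t\mathbb E[\Delta_t(X_t,u_t,q+b-Y_t);E_t]=\frac\alpha\theta\big(e^{-\theta b}\Lambda_B(\pi)+o(1)\big).\tag{15}$$
By (11), the left side is at most $\mathbb E(Y_n-q-b)^+$. So (3) gives
$$D_\alpha(\pi)\ge\min_b\Big\{b+\frac{e^{-\theta b}\Lambda_B(\pi)-1}\theta\Big\}-o(1)=\frac1\theta\log\Lambda_B(\pi)-o(1).$$

For type III, $\Lambda_B=\Lambda$. For type II, $\Lambda_B\to\Lambda$ uniformly in $\pi$ as $B\to\infty$, because $e^{\theta Y_t}\le e^{\theta(K+N_t)}$ and $M<\infty$. Also $\Lambda_B\ge e^{-\theta K}$. Hence $D_\alpha(\pi)\ge\theta^{-1}\log\Lambda(\pi)-o(1)$ uniformly in $\pi$, and
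$$\limsup_{\alpha\downarrow0} v_\alpha(d)\le v(d+).$$

Conversely, let $\pi$ satisfy $b:=\theta^{-1}\log\Lambda(\pi)<d$. Follow $\pi$ as long as $E_t$ holds, and afterwards choose controls with $\Delta_t(X_t,u_t,q+b-Y_t)=0$. This leaves $\Lambda_B$ unchanged and makes the left side of (15) equal to $\mathbb E(Y_n-q-b)^+$.

Since $\Lambda_B(\pi)\le e^{\theta b}$, (3) shows that the modified policy has $D_\alpha\le b+o(1)$. It is thus feasible for small $\alpha$. Its expected reward is at least $\mathbb E^\pi R-2K_r(1-P(E_n))$. Letting $B\to\infty$ gives
$$\liminf_{\alpha\downarrow0} v_\alpha(d)\ge v(d-).$$
This proves convergence for $d\ne d_0$.

*Step 3: the case $\theta=\infty$.* Now $v(d)$ is the largest $R^*(u)$ with $J_0(x_0,u)\le d$. Assume that $d$ is none of the numbers $J_0(x_0,u)$. By (6), $G_n(q)=o(\alpha)$, so $\Xi_\alpha(N_n)=q+o(1)$.

Suppose $j:=J_0(x_0,u)<d$, and take $u_0=u$. If $\xi_1\le B$, continue by maximizing the expected reward. Otherwise use minimizers in (2), which ensures $S\le j$. Then
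$$(Y_n-q-j)^+\le(N_n-q)^++(N_n-\xi_1+B+2K-q)^+.$$
By (3) and Lemma 2(a),
$$D_\alpha\le j+G_{n-1}(q-B-2K)/\alpha=j+o(1).$$
The expected reward is at least $R^*(u)-2K_rH_1(B)$. Letting $B\to\infty$, we get $\liminf v_\alpha(d)\ge v(d)$.

Now suppose $j:=J_0(x_0,u)>d$, and fix $\delta>0$ and $\epsilon\in(0,j-d)$. Let $p_*$ be the smallest positive transition probability. Given the noise and the seed, with probability at least $p_*^n$ every transition leads to a possible successor that maximizes $J_{t+1}$. On that event, (2) gives $S\ge J_0(x_0,u_0)$.

Since $u_0$ is independent of the noise, every policy with $P(u_0=u)\ge\delta$ satisfies
$$P(Y_n>q+j-\epsilon)\ge\delta p_*^nH_n(q-\epsilon).$$
The right side exceeds $\alpha$ for small $\alpha$, because $H_n$ has rate $\infty$. Then $\Xi_\alpha(Y_n)\ge q+j-\epsilon$, so all such policies are infeasible once $\alpha$ is small.

Thus, uniformly over feasible policies, $P(J_0(x_0,u_0)>d)\to0$. This gives $\limsup v_\alpha(d)\le v(d)$, including the case $v(d)=-\infty$. ∎

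**Remark.** In the example of Section I there is one state, $\mathcal U=\{0,1\}$ and $r=c=u$. The program (9) uses the last periods first, so its value is $m$ at $d=m(m+1)/(2n)$ for $m=0,\dots,n$. For Gaussian noise, (13) gives $n-1$ for all $d\in(0,1)$.

## VI. CLASSIFICATION OF THE NOISE LAWS

We use the following results of Foss and Korshunov [16, Theorems 1 and 3]. Let $\zeta,\zeta'\ge0$ be i.i.d. with unbounded support, and put
$$\hat\theta=\sup\{s:\mathbb Ee^{s\zeta}<\infty\},\qquad g(z)=P(\zeta+\zeta'>z)/P(\zeta>z).$$

- (FK1) If $\hat\theta=0$, then $\liminf g(z)=2$.
- (FK2) If $\hat\theta<\infty$ and $g(z)$ converges, its limit is $2\mathbb Ee^{\hat\theta\zeta}$.

**Theorem 3:** For i.i.d. zero-mean noise with a strictly positive density, the following are equivalent.

(i) Every finite model with $n\ge2$ has a limit.

(ii) Every finite model with $n=2$ has a limit.

(iii) The noise is of type I, II or III.

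**Proof:** Theorems 1 and 2 show that (iii) implies (i), and (i) contains (ii). Assume (ii).

*Step 1: $H_2$ has a rate.* For $a>0$, take a two-stage model with one control and no reward. The first stage costs nothing, and it leads with equal probabilities to states of cost $0$ and $a$. Write $D_\alpha(a)$ for the value of $D_\alpha$ in this model.

Here $v_\alpha(d)=0$ if $d\ge D_\alpha(a)$, and $v_\alpha(d)=-\infty$ otherwise. So (ii) forces $D_\alpha(a)$ to converge for every $a$. By (1),
$$D_\alpha(a)=\min_\beta\Big\{\beta+\frac{G_2(\beta)+G_2(\beta-a)}{2\alpha}\Big\}-\Xi_\alpha(N_2).$$
The expression in braces is differentiable and jointly convex in $(a,\beta)$. Its minimizer satisfies $H_2(\beta)+H_2(\beta-a)=2\alpha$. Hence $D_\alpha$ is convex in $a$, with subgradient
$$\frac{H_2(\beta-a)}{2\alpha}=\frac{H_2(\beta-a)}{H_2(\beta)+H_2(\beta-a)}\in[1/2,1].$$

The limit of the functions $D_\alpha$ is convex, so it is differentiable outside a countable set. At a point of differentiability the subgradients converge, since they lie between left and right difference quotients. As $\alpha\downarrow0$, the minimizer $\beta$ runs through all large real numbers. Thus
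$$\psi(a)=\lim_z H_2(z+a)/H_2(z)\in[0,1]$$
exists for all but countably many $a>0$.

If $\psi(a)$ and $\psi(a')$ exist, then $\psi(a+a')$ exists and equals their product. Every positive number is a sum of two non-exceptional ones, so $\psi$ exists everywhere. Being multiplicative and nonincreasing, it has the form $\psi(a)=e^{-\theta a}$ with $\theta\in[0,\infty]$.

If $\theta=\infty$, then (7) gives $H_1(z)\le H_2(z+1)/H_1(1)=o(H_2(z))$, and the noise is of type III. From now on, assume $\theta<\infty$.

*Step 2: $H_1/H_2$ converges.* For $h>0$, take a two-stage model whose first stage has no reward or cost. At the second stage, $u_1\in\{0,1\}$ earns $u_1$ and costs $hu_1$. Then
$$\mathbb E[S\,|\,N_2>q]=h\,\mathbb E[u_1H_1(q-\xi_1)]/\alpha.$$
The weight $H_1(q-\xi_1)$ increases with $\xi_1$. So, among policies with $\mathbb Eu_1\ge s\in(0,1)$, this quantity is minimized by $u_1=I(\xi_1\le y_s)$, where $P(\xi\le y_s)=s$. The minimum is $h\,m_\alpha(s)$, where
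$$m_\alpha(s)=\mathbb E[H_1(q-\xi);\,\xi\le y_s]/H_2(q).$$
The function $m_\alpha$ is convex and increases from $0$ to $1$. Hence
$$m_\alpha(s')\le m_\alpha(s)+\frac{s'-s}{1-s}\qquad\text{for }s<s'<1.$$

Suppose that, for some $s$, $m_\alpha(s)$ has lower and upper limits $a_1<a_2$. Choose $s'\in(s,1)$ with $(s'-s)/(1-s)<(a_2-a_1)/4$. In this model $K=2h$, so
$$\eta_\alpha/h\to2(e^{2\theta h}-e^{-2\theta h}).$$
Choose $h$ so that this limit is also less than $(a_2-a_1)/4$. Let $d$ be any number with $(a_1+a_2)/2<d/h<a_2$.

Along a sequence with $m_\alpha(s)\to a_1$, the upper bound in (4) shows that the policy $u_1=I(\xi_1\le y_{s'})$ is eventually feasible, so $v_\alpha(d)\ge s'$. Along a sequence with $m_\alpha(s)\to a_2$, the lower bound in (4) eventually gives $v_\alpha(d)\le s$. Thus $v_\alpha(d)$ fails to converge on a whole interval of $d$, which contradicts (ii). So $m_\alpha(s)$ converges for every $s$.

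For $\epsilon>0$, put
$$f_\epsilon(z)=\mathbb E[H_1(z-\xi)\,|\,0<\xi\le\epsilon].$$
The ratio $f_\epsilon(q)/H_2(q)$ is a fixed multiple of a difference of two values of $m_\alpha$, so it has a finite limit $\ell_\epsilon$. Since $f_\epsilon(z+\epsilon)\le H_1(z)\le f_\epsilon(z)$,
$$e^{-\theta\epsilon}\ell_\epsilon\le\liminf_z\frac{H_1(z)}{H_2(z)}\le\limsup_z\frac{H_1(z)}{H_2(z)}\le\ell_\epsilon.$$
As $\epsilon$ is arbitrary, $H_1/H_2$ has a finite limit $\ell$.

*Step 3: the type.* Apply (FK1) and (FK2) to $\zeta=\xi^+$, and let $H_2^+$ be the tail of $\xi_1^++\xi_2^+$.

If $\theta=0$, then $N_2$ has no finite exponential moment of positive order, and neither does $\xi^+$. Since $H_2\le H_2^+$, (FK1) gives $\ell\ge1/2$. Therefore $\ell=0$ implies $\theta>0$, and the noise is then of type III.

If $\ell>0$, then $H_1$ has rate $\theta$, and so $\hat\theta=\theta$. For $z>0$,
$$H_2^+(z)=H_2(z)+2\,\mathbb E[H_1(z)-H_1(z-\xi);\,\xi\le0].$$
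By bounded convergence,
$$H_2^+(z)/H_1(z)\to1/\ell+2\,\mathbb E[1-e^{\theta\xi};\,\xi\le0].$$
By (FK2), this finite limit equals $2\mathbb Ee^{\theta\xi^+}$. Rearranging gives $1/\ell=2\mathbb Ee^{\theta\xi}<\infty$. The noise is thus of type I if $\theta=0$, and of type II if $\theta>0$. ∎

**Corollary 1:** The linear program (9) gives the limit of every finite model if and only if the noise is subexponential. If the noise is not subexponential and $\mathbb Ee^{s\xi}=\infty$ for all $s>0$, then some two-stage model has no limit.

**Proof:** Sufficiency in the first statement is Theorem 1(b). For necessity, Theorem 3 leaves only types II and III to exclude. Consider the model in Step 1 of its proof. By the proof of Theorem 2, the limiting feasibility threshold is $\theta^{-1}\log((1+e^{\theta a})/2)$ for $0<\theta<\infty$, and $a$ for $\theta=\infty$. Both exceed the threshold $a/2$ of (9).

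For the second statement, (5) shows that noise of type II or III has a finite exponential moment of some positive order. Now apply Theorem 3. ∎

For an explicit noise law without a limit, let $\zeta=2^k$ with probability $3\cdot4^{-k}$ for $k\ge1$, and let $\xi$ be $\zeta-3$ plus an independent standard Gaussian variable. This law has no positive exponential moment, and its tail does not have rate $0$.

## VII. DISCUSSION AND FURTHER WORK

We have determined the noise laws for which all finite risk-constrained models have a limit at vanishing tail probability, and have identified each limit. The noise entered the existence proof in [1] as a regularity condition. At small $\alpha$, its upper tail decides what the constraint means. For subexponential noise, the usual model of catastrophic claims, the occupation measure method applies again on the original state space.

Our limits keep the horizon fixed, and a rate of convergence is proved only under the hypothesis of Theorem 1(c). In particular, the Gaussian limit relies on the first observation revealing a catastrophe. It should not be read as an approximation at moderate $\alpha$ over a long horizon. Bounds uniform in the horizon remain open, as does a classification for dependent noise or for noise whose law depends on the control.
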